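# Negative Guidance from a Nearly Optimal Number of References via Gaussianized Positive–Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference-based negative guidance asks a pretrained generator to avoid a condition known only through examples. A sampler built on a fitted Positive–Unlabeled (PU) classifier inherits its estimation error, and is exact only as the number of references tends to infinity. We show that this error need not reach the law of the output. For logistic classifiers of effective dimension $D$, we use $\tilde O(n+D)$ references to generate $n$ samples whose joint law is within $\varepsilon$ in total variation of $n$ independent target draws. The law is averaged over the references, and the dependence on $1/\varepsilon$ is only polylogarithmic. Every method needs $\Omega(n+D)$ references, and every method that fits a density and then samples from it independently needs $\Omega(n\sqrt D+1/\varepsilon)$. For $s$-Hölder logits in dimension $d$, the optimal number is $\tilde\Theta(n+(\sqrt n/\varepsilon)^{d/s})$. Our sampler runs gradient descent on the *population* PU risk while holding only a Gaussian observation of each iterate. Its main tool turns bounded random vectors into a Gaussian with the same mean, with exponentially small error and only logarithmic dependence on the ambient dimension.

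## 1 Introduction

Negative guidance steers a diffusion model away from an undesired condition $c$, such as harmful or copyrighted content. Often no conditional model is available, and $c$ is specified by $N$ reference samples. The pretrained model can be run as often as we like, so the references are the scarce resource.

Takagi and Sugiyama [1] gave this task an explicit target,

$$p_{\mathrm{target}}(x)\propto p(x)\,(1-p(c\mid x))^\lambda, \tag{1}$$

where $p$ is the law of the pretrained sampler and $\lambda>0$ is the avoidance strength. They estimate $p(c\mid x)$ by PU learning and sample by Sequential Monte Carlo. Their sampler becomes exact as the numbers of particles and references tend to infinity.

This leaves open how many references accurate generation requires. We call a sampler **$\varepsilon$-accurate** if its outputs satisfy

$$\mathrm{TV}\bigl(\mathrm{Law}(Y_1,\dots,Y_n),\;p_{\mathrm{target}}^{\otimes n}\bigr)\le\varepsilon, \tag{2}$$

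where the law includes the randomness of the references. No test applied to the generated batch can then tell it from independent target samples with advantage above $\varepsilon$.

Learning a $D$-dimensional classifier well enough that its own $n$-fold target is $\varepsilon$-close takes order $nD/\varepsilon^2$ references. We show that (2) needs only about $n+D$. The sampler arranges for the noise in the references to become part of the randomness that the outputs must have anyway.

**Our contributions.**

- We give an $\varepsilon$-accurate sampler that uses $\tilde O(n+D)$ references and black-box draws from $p$ (Theorem 2).
- We prove that this is optimal up to logarithms, and that fitting a density and sampling from it is polynomially worse (Theorem 3).
- We determine the optimal number of references for smooth conditions (Corollary 4). For one output the error decays as $N^{-s/d}$ up to logarithms, against the classical estimation rate $N^{-s/(2s+d)}$.
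- We give a general procedure for Gaussianizing a mean (Theorem 1). It yields a PU estimator whose law is Gaussian in total variation already at $N=\tilde O(D)$.

## 2 Existing Methods

This section reviews the closest work and the tools we borrow.

**Negative guidance.** Dynamic Negative Guidance [2] uses a conditional score, the Safe Denoiser [3] repels samples from references, and Signed Rectified Flow [4] follows a signed mixture of two distributions. PU Steering [1] targets (1) by minimizing the unbiased PU risk [5].

Let $\pi=p(c)$ and $\sigma(t)=1/(1+e^{-t})$. For features $\psi(x)\in\mathbb R^k$ and a penalty matrix $A\succeq0$, the population logistic PU risk is

$$\mathcal L(\theta)=\mathbb E_p\log\bigl(1+e^{\langle\theta,\psi\rangle}\bigr)-\langle\theta,\mu\rangle+\tfrac12\theta^\top A\theta,
\qquad \mu=\pi\,\mathbb E_{p(\cdot\mid c)}\psi. \tag{3}$$

This covers linear probes and kernel classifiers with a fixed dictionary. Only $\mu$ depends on the law of the references.

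**Sampling without learning.** Criterion (2) is that of Le Cam's deficiency [6]. Axelrod et al. [7] used it to show that enlarging a dataset can be easier than learning its distribution. Bernoulli factories [8] transform coins without estimating their bias. Lou, Bresler and Pananjady [9] transform a Gaussian observation into observations from other models. Here we must first produce a Gaussian observation from high-dimensional, non-Gaussian data.

**Sampling with stochastic gradients.** The Zig-Zag and Boomerang samplers [10, 11] preserve their targets using only unbiased gradient estimates, because their generators are linear in the data. We borrow this idea. Monmarché, Rousset and Zitt [12] study exact samplers with small velocity jumps, and Chen et al. [13] obtain polylogarithmic dependence on accuracy from stochastic gradients. Our velocity jump is a contraction, which gives the nearly dimension-free sample count that we need.

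**Structural limitations.** Call a sampler *plug-in* if its outputs are independent draws from a fitted density, as in the particle limit of PU Steering. All outputs then share one estimation error, which makes the batch overdispersed. A Gaussian error of known covariance could be compensated. However, classical normal approximations require $N\gg D^2$ [14], and logistic maximum likelihood is biased when $N$ is proportional to $D$ [15].

## 3 Proposed Method: Gaussianized PU Descent

A **Gaussian observation** of $\theta$ with precision $m$ is a draw from $\mathcal N(\theta,I/m)$. Our method produces such an observation of the minimizer $\theta^\star$ of (3), then converts it into independent accept–reject decisions. It is specified in real arithmetic. Throughout, $L$ is a logarithmic parameter, and $\varphi,\Phi$ are the standard normal density and distribution function.

### 3.1 Gaussianizing a Mean

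Let $\xi_1,\xi_2,\dots$ be i.i.d. in $\mathbb R^k$, with $\|\xi\|\le R$ and $\mathbb E\xi\xi^\top\preceq VI$. We want a Gaussian observation of $\mathbb E\xi$.

**The kick.** For $0<a\le1/4$, define

$$S_a(t)=\Phi^{-1}\bigl(\Phi(t)-a\varphi(t)\bigr),\qquad t\ge-1/(2a),$$

and extend $S_a$ to the left with slope one. The inverse $T_a=S_a^{-1}$ sends $\varphi(t)$ to $(1+at)\varphi(t)$, up to a tiny error.

A *kick by $\xi$* applies $T_{\tau\|\xi\|}$ to the coordinate of a vector $w$ along $\xi$, and does nothing if $\xi=0$. It multiplies the standard Gaussian density by approximately $1+\tau\langle\xi,w\rangle$. This factor is linear in $\xi$, so its average depends only on $\mathbb E\xi$.

**The procedure GAUSS.** Set

$$\tau=\frac1{R\sqrt{8L}},\quad \omega=\frac{\sqrt{2m}}\tau,\quad \beta=1+4\omega\tau^2V,\quad T=64\beta L,\quad M=\lceil2\omega T+L\rceil .$$

Starting from $u=w=0$, run the linear diffusion

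$$du=w\,dt,\qquad dw=-(u+\beta w)\,dt+\sqrt{2\beta}\,dW_t. \tag{4}$$

At each ring of a rate-$\omega$ Poisson clock, kick $w$ by the next $\xi_i$. Return $(u_T+Z)/\sqrt{2m}$ with a fresh $Z\sim\mathcal N(0,I)$. If the clock rings more than $M$ times, return zero.

### 3.2 Operations on Gaussian Observations

Let $z\sim\mathcal N(\theta,I/m)$. None of the following operations needs to know $\theta$.

**Splitting** (as in data fission [16]). Given $m=\sum_i m_i$, draw independent $e_i\sim\mathcal N(0,I/m_i)$ and set

$$z_i=z+e_i-\sum_jm_je_j/m.$$

A covariance calculation shows that the $z_i$ are independent observations of $\theta$ with precisions $m_i$.

**Reading.** Draw $x_1,\dots,x_M$ from $p$, and let $\Psi$ have rows $\psi(x_j)^\top$. If $\Psi^\top\Psi\preceq mvI$, set

$$g=\Psi z+\mathcal N(0,\;vI-\Psi\Psi^\top/m). \tag{5}$$

Given the points, the readings $g_j\sim\mathcal N(\langle\theta,\psi(x_j)\rangle,v)$ are *independent*. If the matrix condition fails, set $g=0$.

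**Deconvolution** (following [17]). For $h$ holomorphic and bounded on the strip $|\mathrm{Im}\,t|\le2$, and real on $\mathbb R$, put

$$h_v(t)=\mathbb E\bigl[h(t+iY)\mathbf 1\{|Y|\le1\}\bigr],\qquad Y\sim\mathcal N(0,v). \tag{6}$$

Then $h_v(g_j)$ is nearly unbiased for $h(\langle\theta,\psi(x_j)\rangle)$.

### 3.3 Descent and Generation

With $B$ and $D$ as in the assumptions of Section 4, set

$$\alpha=\frac{\sigma'(B+1)}{4B},\quad m=nL^2+DL^8,\quad \rho=L^{-2},\quad v=L^{-6},\quad n'=\lceil mD^2L^4\rceil .$$

Let $\tilde\sigma$ equal $\sigma_v$ on $[-B-1,B+1]$, continued along its tangent lines outside. With $Z\sim\mathcal N(0,1)$, define

$$F(\theta)=A\theta+\mathbb E\bigl[\psi(x)\,\tilde\sigma(\langle\theta,\psi(x)\rangle+\sqrt vZ)\bigr],\qquad x\sim p,$$

$$\theta_0=0,\qquad\theta_{t+1}=\theta_t-F(\theta_t)+\mu. \tag{7}$$

This is gradient descent on a strongly convex modification of (3). Its iterates are deterministic and unknown to the algorithm. Algorithm 1 turns an observation of $\theta_t$ into an observation of $\theta_{t+1}$ with the same precision. The contraction of gradient descent shrinks the old noise, which makes room for the new.

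---

**Algorithm 1: one descent step.** The input is an observation $z$ with precision $m$. Each call to GAUSS uses precision $3m/\alpha$ and as many inputs as it requires.

1. **Split.** Split $z$ into $z_0,z_1,z_2$, each of precision $m_0=\alpha m/3$, and $z_3$, of precision $(1-\alpha)m$.

2. **Linearize at $z_0$.** With $u_x=\langle z_0,\psi(x)\rangle$, define
$$\ell_x(y)=\psi(x)\bigl[\tilde\sigma(u_x)+\tilde\sigma'(u_x)\langle y-z_0,\psi(x)\rangle\bigr],$$
$$r_x(g)=\tilde\sigma(g)-\tilde\sigma(u_x)-\tilde\sigma'(u_x)(g-u_x).$$
Let $\hat\ell_0,\hat\ell_1,\dots$ be averages of the affine maps $\ell_x$ over independent batches of $n'$ draws from $p$.

3. **Reference term.** Obtain $G_0$ by applying GAUSS to $\pi\psi(X_j)$ for fresh references $X_j$, with $(R,V)=(\sqrt D,1)$.

4. **Nonlinear term.** Read $z_1$ with variance $v$. Obtain $G_1$ by applying GAUSS to
$$\psi(x_j)\,r_{x_j}(g_j)\,\mathbf 1\{|g_j-u_{x_j}|\le\rho\},$$
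with $(R,V)=(\rho^2\sqrt D,\rho^4)$.

5. **Batch correction.** Split $z_2$ equally into observations $y_1,y_2,\dots$. Form the vectors $\hat\ell_j(y_j)-\hat\ell_0(y_j)$, replacing by zero any longer than $R_2=(mL)^{-1/2}$. Obtain $G_2$ by applying GAUSS to them, with $(R,V)=(R_2,R_2^2)$.

6. **Update.** Let $J=I-A-\nabla\hat\ell_0$. If $\|J\|>1-\alpha$, return zero. Otherwise return
$$z_3-Az_3-\hat\ell_0(z_3)+G_0-G_1-G_2+\mathcal N\Bigl(0,\frac{(1-\alpha)^2I-J^2}{(1-\alpha)m}\Bigr).$$

---

**The full sampler.** Draw $z\sim\mathcal N(0,I/m)$ and apply Algorithm 1 a total of $\lceil L/\alpha\rceil$ times. Let

$$h(t)=\tfrac12(1+e^t)^{-\lambda},\qquad v'=1/(2L).$$

Read the final $z$ with variance $v'$ at $\lceil2(n+L)/h(B)\rceil$ candidates $x_j$. Accept $x_j$ with probability $h_{v'}(g_j)$, clipped to $[0,1]$. Return the first $n$ accepted candidates, filling any shortfall arbitrarily.

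## 4 Theoretical Analysis

We state the results here and prove them in Appendix A.

**Assumptions.** The references are i.i.d. from $p(\cdot\mid c)$, and $\pi$ is known, as in [1]. For known $B\ge2$ and $D\ge1$, we require:

*(i) Normalized features:* $B^{-1}I\preceq\mathbb E_p\psi\psi^\top+A\preceq I$ and $\|\psi(x)\|^2\le D$.

*(ii) Bounded logit:* the risk (3) has a minimizer $\theta^\star$, and $|\langle\theta^\star,\psi(x)\rangle|\le B$ for all $x$.

The matrix condition in (i) is a choice of coordinates. The effective dimension $D$ then bounds the ridge leverage, and can be far smaller than $k$. Condition (ii) is the counterpart of the non-degeneracy assumption in [1]. Define

$$\nu^\star(x)\propto p(x)\bigl(1-\sigma(\langle\theta^\star,\psi(x)\rangle)\bigr)^\lambda .$$

This is the density that a plug-in sampler based on (3) reaches with infinitely many references. It equals $p_{\mathrm{target}}$ when $A=0$ and the Bayes logit is linear in $\psi$. We do not otherwise need realizability. Unless stated otherwise, constants depend only on $B$ and $\lambda$.

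**Upper bound.** The argument has three steps. **Step 1** shows that GAUSS nearly preserves the desired Gaussian and quickly forgets its starting point. **Step 2** shows that Algorithm 1 follows (7). **Step 3** converts the final observation into samples. The first step gives a result of independent use.

**Theorem 1 (Gaussianization).** *Let $\|\xi\|\le R$, $\mathbb E\xi\xi^\top\preceq VI$, $m>0$ and $L\ge\max(2,\log k)$. GAUSS uses*

$$M=O\bigl(L\,(1+mV+R\sqrt{mL})\bigr)$$

*independent copies of $\xi$. Its output is within $O(Me^{-L})$ of $\mathcal N(\mathbb E\xi,I/m)$ in total variation. The constants are absolute.*

Up to logarithms, this is the sample size that Bernstein's inequality asks for to estimate *one* coordinate to accuracy $m^{-1/2}$.

**Theorem 2 (Negative guidance from few references).** *Assume (i) and (ii). Let $n\ge1$, $\varepsilon\in(0,1)$ and $L=\lceil C\log(2knD/\varepsilon)\rceil$, with $C$ a sufficiently large constant. The sampler of Section 3.3 uses*

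$$N=O(nL^4+DL^{10})$$

*references and $O(D^2(n+D)L^{14})$ draws from $p$. Its final observation $z$ and its outputs satisfy*

$$\mathrm{TV}\bigl(\mathrm{Law}(z),\mathcal N(\theta^\star,I/m)\bigr)\le\varepsilon,
\qquad
\mathrm{TV}\bigl(\mathrm{Law}(Y_1,\dots,Y_n),(\nu^\star)^{\otimes n}\bigr)\le\varepsilon .$$

The references enter only through $G_0$. Replacing $\pi\psi(X)$ by $y\psi(x)$, for labels $y\in\{0,1\}$, therefore gives the same Gaussian estimator for logistic regression with access to unlabeled data.

**Lower bounds.** The count in Theorem 2 is optimal up to logarithms, and no plug-in sampler attains it.

**Theorem 3.** *There are $c_0,\varepsilon_0>0$, depending only on $\lambda$, with the following property. For every $D\ge4$ there is a realizable family satisfying (i) and (ii), with $k\le D$, $A=0$, and common $p,\psi,\pi$, such that for all $\varepsilon\le\varepsilon_0$:*

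*(a) every sampler that is $\varepsilon$-accurate on the family needs $N\ge c_0(n+D)$;*

*(b) if it is plug-in and $n\ge2$, it needs $N\ge c_0(n\sqrt D+1/\varepsilon)$;*

*(c) if its output law conditional on the references has expected distance at most $\varepsilon$ from $p_{\mathrm{target}}^{\otimes n}$, it needs $N\ge c_0\,nD/\varepsilon^2$.*

**Extension to smooth conditions.** Letting the features grow gives the nonparametric rate.

**Corollary 4.** *Fix $s,\lambda>0$ and $d\ge1$. Suppose that $p$ has a density between $1/2$ and $2$ on $[0,1]^d$, and that the Bayes logit lies in the unit ball of the Hölder space $C^s$. For $\varepsilon$ below a constant, the minimax number of references needed for (2) is*

$$n+\bigl(\sqrt n/\varepsilon\bigr)^{d/s},$$

*up to constants depending on $s,d,\lambda$ and a factor $\log^{10}(n/\varepsilon)$.*

At fixed accuracy and $s\ge d/2$, each output thus costs only polylogarithmically many references.

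## 5 Limitations and Future Work

**Meaning of the guarantee.** The batch has nearly the right law, but it is not independent of the references. Theorem 3(c) shows that this is unavoidable at our sample size. Separate runs on the same references need not be jointly accurate, so $n$ must count all intended outputs.

**Computational cost.** The logarithmic powers are large, and the constants can be exponential in $B$ and $\lambda$. The sampler also calls the generator many more times than it uses references. We report no experiments.

**Scope.** We assume a known class prior and a logit that is linear in fixed features, or smooth. Trained neural features, and zero error at comparable expected cost, remain open.

## 6 Conclusion

We determined, up to logarithms, how many references negative guidance needs for logistic and Hölder conditions. In the logistic case, the batch size and the dimension add, and accuracy costs only logarithmic factors. The estimation error of a PU classifier is therefore not a barrier to accurate generation.

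## Appendix A: Proof and Technical Detail

We use three standard facts.

**(F1)** $\mathrm{TV}(\mathcal N(a,I/m),\mathcal N(b,I/m))\le\sqrt m\,\|a-b\|$.

**(F2)** The matrix Chernoff bound [18] gives, under (i),

$$\Pr\bigl(\|\Psi^\top\Psi\|\ge t\bigr)\le k\exp\bigl(((e-1)M-t)/D\bigr).$$

Hence, for $L\ge\log k$, the reading (5) fails with probability at most $e^{-L}$ whenever $2M+2DL\le mv$.

**(F3)** For i.i.d. vectors $U_i$ in a Hilbert space and $q\ge2$, symmetrization and the Khintchine–Kahane inequality give

$$\Bigl\|\frac1{n'}\sum_{i\le n'}U_i-\mathbb EU_1\Bigr\|_{L^q}\le2\sqrt{q/n'}\,\|U_1\|_{L^q}.$$

### A.1 Gaussianization

The upper bound on the slope below is an analogue of Caffarelli's contraction theorem [19]. We also need a lower bound, and prove both directly.

**Lemma 5 (The kick).** *For $0<a\le1/4$, the map $T_a$ is well defined and has slopes in $[1-4a^2,1]$. If $Z\sim\mathcal N(0,1)$, the density of $T_a(Z)$ is within $3e^{-1/(8a^2)}$ of $(1+at)\varphi(t)$ in $L^1$.*

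*Proof.* Let $\mathcal I=\varphi\circ\Phi^{-1}$, so that $\mathcal I'=-\Phi^{-1}$ and $\mathcal I''=-1/\mathcal I$. Fix $t\ge t_1:=-1/(2a)$, and put

$$f(b)=\mathcal I\bigl(\Phi(t)-b\varphi(t)\bigr)/\varphi(t).$$

Then $f(0)=1$, $f'(0)=t$ and $f''=-1/f$. For $b\le a$, as long as $f\ge1/4$ we have

$$1+bt\ \ge\ f(b)\ \ge\ 1+bt-2b^2\ \ge\ 3/8 .$$

By continuity these bounds hold on all of $[0,a]$. Since $\mathcal I$ vanishes at zero, $\Phi(t)-b\varphi(t)$ stays positive, so $S_a(t)$ is defined. Moreover,

$$\frac1{S_a'(t)}=\frac{f(a)}{1+at}\in[1-4a^2,1].$$

The slope is one to the left of $t_1$, which proves the first claim.

On $[t_1,\infty)$, the distribution function of $T_a(Z)$ is $\Phi-a\varphi$, so its density there is exactly $(1+at)\varphi(t)$. On $(-\infty,t_1)$, the $L^1$ difference is at most $2\Phi(t_1)+a\varphi(t_1)\le3e^{-t_1^2/2}$. ∎

**Proof of Theorem 1.** We have $\omega T=64L(4R\sqrt{mL}+8mV)$, which gives the bound on $M$. The clock rings more than $M$ times with probability at most $e^{(e-1)\omega T-M}\le e^{-L}$. It therefore suffices to analyze the uncapped process. Write $P_t$ for its transition kernel, and set

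$$b=\sqrt{2m}\,\mathbb E\xi,\qquad\Gamma=\mathcal N(b,I)\otimes\mathcal N(0,I).$$

*Approximate stationarity.* The diffusion (4) is linear and preserves $\mathcal N(0,I_{2k})$. Started from $\Gamma$, it is Gaussian at time $\delta$, with identity covariance and mean $(b,-\delta b)+O(\delta^2)$. Its density is thus

$$(1-\delta\langle b,w\rangle)\Gamma+o(\delta)\quad\text{in }L^1.$$

One kick occurs with probability $\omega\delta+o(\delta)$, and more than one with probability $o(\delta)$. Since $\tau\|\xi\|\le(8L)^{-1/2}$, Lemma 5 shows that a kick sends $\Gamma$ to

$$(1+\tau\langle\mathbb E\xi,w\rangle)\Gamma,$$

up to $L^1$ error $3e^{-L}$. Because $\omega\tau\,\mathbb E\xi=b$, the two first-order terms cancel:

$$\|\Gamma P_\delta-\Gamma\|_1\le3\omega\delta e^{-L}+o(\delta).$$

Markov kernels contract $L^1$. Summing over $T/\delta$ intervals and letting $\delta\to0$ gives

$$\|\Gamma P_T-\Gamma\|_1\le3\omega Te^{-L}. \tag{8}$$

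*Forgetting the start.* Run one copy from zero and one from $\Gamma$, with the same Brownian motion, clock and data. Let $(x,y)$ be the difference of their states.

Between kicks, $\dot x=y$ and $\dot y=-x-\beta y$. By Lemma 5, a kick replaces $y$ by $y-\kappa\langle\xi,y\rangle\xi$ for some $\kappa\in[0,4\tau^2]$. This does not increase $\|y\|$. Since $\xi$ is fresh, kicks increase $\langle x,y\rangle$ at expected rate at most

$$4\omega\tau^2\,\mathbb E_\xi|\langle\xi,x\rangle\langle\xi,y\rangle|\le4\omega\tau^2V\|x\|\|y\|\le\beta\|x\|\|y\|.$$

Define $\mathcal E=\|x\|^2+\|y\|^2+\langle x,y\rangle/(4\beta)$, which is within a factor two of $\|x\|^2+\|y\|^2$. Its expected rate of change is at most

$$-2\beta\|y\|^2+\frac{\|y\|^2-\|x\|^2+2\beta\|x\|\|y\|}{4\beta}
\le-\frac{\|x\|^2+\|y\|^2}{8\beta}\le-\frac{\mathcal E}{16\beta}.$$

Here we used $2\beta\|x\|\|y\|\le\|x\|^2/2+2\beta^2\|y\|^2$ and $\beta\ge1$. Initially $\mathbb E\mathcal E\le2mR^2+2k$, so Grönwall's inequality gives

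$$\mathbb E\|x_T\|\le2(R\sqrt m+\sqrt k)e^{-2L}=O(Me^{-L}).$$

By (F1), the two laws of $u_T+Z$ differ by at most this amount in total variation. By (8), the copy started from $\Gamma$ gives $\mathcal N(b,2I)$ up to $O(Me^{-L})$. Dividing by $\sqrt{2m}$ completes the proof. ∎

### A.2 Descent on the Population Risk

From now on $L$ exceeds any required constant, which we ensure by the choice of $C$.

**Lemma 6 (Deconvolution).** *For $h$ as in (6), $v\le1$ and $X\sim\mathcal N(0,v)$, the function $h_v$ is real, and uniformly on $\mathbb R$,*

$$\mathbb Eh_v(t+X)=h(t)+O(e^{-1/(2v)}),\qquad h_v^{(j)}=h^{(j)}+O(\sqrt v)\quad(j=0,1,2).$$

*The constants depend only on the bound on $h$.*

*Proof.* Symmetry of $Y$ makes $h_v$ real. The law of $X+iY$ is rotation invariant, so the mean value property gives

$$\mathbb E\bigl[h(t+X+iY)\mathbf 1\{X^2+Y^2\le1\}\bigr]=h(t)\bigl(1-e^{-1/(2v)}\bigr).$$

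Replacing the indicator by $\mathbf 1\{|Y|\le1\}$ changes the left side by at most $e^{-1/(2v)}\sup|h|$. The derivative estimates follow from Cauchy's bounds on the strip $|\mathrm{Im}\,t|\le1$. ∎

The lemma applies to $\sigma$ and to $\frac12(1+e^t)^{-\lambda}$. It gives

$$\tfrac12\sigma'(B+1)\le\tilde\sigma'\le1,\qquad|r_x(g)|\le(g-u_x)^2,$$

$$\bigl|\mathbb E\tilde\sigma(t+\sqrt vZ)-\sigma(t)\bigr|\le e^{-L}\quad\text{for }|t|\le B. \tag{9}$$

For (9), note that the tangent extension matters only when $|\sqrt vZ|>1$.

**Lemma 7 (The population iterates).** *The iterates (7) satisfy $\|\theta_t\|\le4/\alpha$. For $t\ge L/\alpha$, they satisfy $\|\theta_t-\theta^\star\|=O(e^{-L})$.*

*Proof.* By (i) and the bounds on $\tilde\sigma'$, the Jacobian of $F$ is symmetric with spectrum in $[2\alpha,1]$. Also, (i) gives $\|\mathbb E_p[\psi f]\|\le\sup|f|$ for any bounded $f$. In particular, $\|\mu\|\le1$.

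Since $\nabla\mathcal L(\theta^\star)=0$, condition (ii) and (9) give $\|F(\theta^\star)-\mu\|\le e^{-L}$. Hence

$$2\alpha\|\theta^\star\|\le\|F(\theta^\star)-F(0)\|\le3,$$

$$\|\theta_t-\theta^\star\|\le(1-2\alpha)^t\|\theta^\star\|+e^{-L}/(2\alpha).$$

Both claims follow. ∎

**Lemma 8 (One step).** *If $\|\theta\|\le4/\alpha$ and $z\sim\mathcal N(\theta,I/m)$, the output of Algorithm 1 is within $O(mLe^{-L})$ of*

$$\mathcal N\bigl(\theta-F(\theta)+\mu,\;I/m\bigr).$$

*The step uses $O(mL)$ references and $O(n'L)$ draws from $p$.*

*Proof.* Let $\mathcal F$ be generated by $z_0$ and the batch defining $\hat\ell_0$. Given $\mathcal F$, the vectors $z_3,G_0,G_1,G_2$ are independent. Put

$$\ell=\mathbb E_{x\sim p}\ell_x,\qquad
\bar r=\mathbb E_{x,Z}\bigl[\psi(x)\,r_x(\langle\theta,\psi(x)\rangle+\sqrt vZ)\bigr].$$

For every value of $z_0$,

$$F(\theta)=A\theta+\ell(\theta)+\bar r. \tag{10}$$

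We show that, given $\mathcal F$, the vectors $G_0,G_1,G_2$ are nearly Gaussian observations of $\mu$, $\bar r$ and $\ell(\theta)-\hat\ell_0(\theta)$. All errors are averaged over $\mathcal F$.

*Reference term.* Since $\pi\,p(\cdot\mid c)\le p$, the vector $\pi\psi(X)$ has second moment at most $I$. Its norm is at most $\sqrt D$ and its mean is $\mu$. Theorem 1 applies with $O(mL)$ inputs.

*Nonlinear term.* The truncated remainder has absolute value at most $\rho^2$, so the stated $(R,V)$ is valid. Since $D\le mL^{-8}$, the number of inputs is

$$M_1=O\bigl(L(1+m\rho^4+\rho^2\sqrt{DmL})\bigr)=O(mL^{-13/2}).$$

As $m_0v=\alpha mL^{-6}/3$, we have $2M_1+2DL\le m_0v$. By (F2), the inputs are conditionally i.i.d. up to total variation $e^{-L}$, and Theorem 1 applies.

It remains to bound the effect of truncation on their mean. For fixed $x$, the difference

$$\Delta=\langle\theta-z_0,\psi(x)\rangle+\sqrt vZ$$

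is centered Gaussian over $z_0$ and $Z$, with variance at most $D/m_0+v\le2v$. The conditional mean of an input therefore differs from $\bar r$ by a vector of expected norm at most

$$\sqrt D\,\mathbb E\bigl[\Delta^2\mathbf 1\{|\Delta|>\rho\}\bigr]=O\bigl(\sqrt D\,e^{-\rho^2/(8v)}\bigr)=O(\sqrt D\,e^{-L}).$$

*Batch correction.* Here Theorem 1 needs $M_2=O(L)$ inputs. Given $\mathcal F$, the vectors $\xi_j=\hat\ell_j(y_j)-\hat\ell_0(y_j)$ are i.i.d. The maps are affine, so their mean is $\ell(\theta)-\hat\ell_0(\theta)$.

For fixed $x$, both $u_x$ and $\langle y_j,\psi(x)\rangle$ are Gaussian, with mean $O(\sqrt D)$ and variance at most $DM_2/m_0\le1$. Hence $\|\ell_x(y_j)\|_{L^q}=O(D\sqrt q)$. Apply (F3) to each batch given $(z_0,y_j)$, then integrate. With $q=L$,

$$\|\xi_j\|_{L^q}=O(DL/\sqrt{n'})\le R_2/e.$$

Truncation thus changes the conditional mean by a vector of expected norm at most

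$$\mathbb E\bigl[\|\xi_j\|\mathbf 1\{\|\xi_j\|>R_2\}\bigr]\le R_2\,\mathbb E(\|\xi_j\|/R_2)^L\le R_2e^{-L}.$$

*Assembly.* By Theorem 1 and (F1), we may replace $G_0,G_1,G_2$ by exact observations of the three desired means, at total cost $O(mLe^{-L})$.

The matrix $A+\nabla\ell$ has spectrum in $[2\alpha,1]$. By (F3) in Frobenius norm and Markov's inequality, $\|\nabla\hat\ell_0-\nabla\ell\|\le\alpha$ except with probability $e^{-L}$. On this event $\|J\|\le1-\alpha$, and the output is conditionally Gaussian.

By (10), its mean is $\theta-F(\theta)+\mu$. Its covariance is

$$\frac{J^2}{(1-\alpha)m}+3\cdot\frac{\alpha I}{3m}+\frac{(1-\alpha)^2I-J^2}{(1-\alpha)m}=\frac Im .$$

Neither depends on $\mathcal F$, which proves the claim. The number of draws from $p$ is $M_1+(M_2+1)n'=O(n'L)$. ∎

### A.3 Accuracy of the Generated Batch

**Proof of Theorem 2.** The initial $z$ is an exact observation of $\theta_0=0$. Algorithm 1 is a Markov kernel that does not depend on $\theta_t$, so the errors in Lemma 8 add over the $O(L)$ steps. By Lemma 7 and (F1), the final $z$ is within $O(mL^2e^{-L})$ of $\mathcal N(\theta^\star,I/m)$.

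Replace $z$ by an exact observation of $\theta^\star$. The number $M=O(n+L)$ of candidates satisfies $2M+2DL\le mv'$. By (F2), the pairs $(x_j,g_j)$ are i.i.d. up to total variation $e^{-L}$.

By Lemma 6, clipping leaves $h_{v'}$ unchanged on $[-B-1,B+1]$. The probability of accepting a candidate $x$ is therefore

$$h(\langle\theta^\star,\psi(x)\rangle)+O(e^{-L}).$$

At a further cost $O(Me^{-L})$ we may drop the error term. The procedure is then ordinary rejection sampling, whose accepted points are i.i.d. from $\nu^\star$.

Each candidate is accepted with probability at least $h(B)$. Fewer than $n$ are accepted with probability at most

$$\exp\bigl(n-(1-e^{-1})Mh(B)\bigr)\le e^{-L}.$$

The total error is $O(mL^2e^{-L})$, which is at most $\varepsilon$ for large $C$. The sampler uses $O(mL^2)$ references and $O(n'L^2)$ draws from $p$, giving the stated counts. ∎

### A.4 Lower Bounds

Below, $c_1$ denotes a positive constant that may change between occurrences. We use two more standard facts.

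**(F4)** If two Bernoulli parameters differ by $\Delta$, the corresponding binomial laws with $r$ trials differ by at least $c_1\min(1,\Delta\sqrt r)$ on some upper tail event.

**(F5)** For a known distribution on $K$ points, $O(\sqrt K/\Delta^2)$ samples suffice to test equality to it against total variation distance at least $\Delta$, with both error probabilities at most $0.01$ [20].

**The hard family.** Let $p$ be uniform on $[0,1]^d$, and choose $K$ disjoint congruent cubes, called cells, in its left half. Let $b_1,\dots,b_K$ be translates of one $[0,1]$-valued function. Each $b_j$ is supported on cell $j$ and equals one on a *core* of volume at least $c_1/K$. Let $b_0$ be $[0,1]$-valued and supported on the right half, with $\int b_0=K\int b_1$.

For $\gamma\le1/4$ and signs $\zeta\in\{\pm1\}^K$ with average $\bar\zeta$, set

$$p_\zeta(c\mid x)=\tfrac12+\gamma\Bigl(\sum_{j=1}^K\zeta_jb_j(x)-\bar\zeta\,b_0(x)\Bigr).$$

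Every member has $\pi=1/2$. Write $\nu_\zeta$ for its target (1). Flipping $\zeta_j$ changes the posterior by $O(\gamma/K)$ outside cell $j$, and changes the normalizer of $\nu_\zeta$ by a factor $1+O(\gamma/K)$.

**Lemma 9.** *Let a sampler with $N$ references be $\varepsilon$-accurate on this family.*

*(a) We have $\varepsilon\ge c_1\min(1,\gamma\sqrt n)-O(\gamma\sqrt N)$.*

*(b) If $N,n\le c_1K$, then $\varepsilon\ge c_1\min(1,\gamma\sqrt n)$.*

*Proof.* (a) Compare the two constant sign vectors. Their targets differ by at least $c_1\gamma$ on the left half, so (F4) separates the $n$-fold targets. The two laws of the references have Kullback–Leibler divergence $O(N\gamma^2)$. Pinsker's inequality and data processing give the claim.

(b) Draw $\zeta$ uniformly. Let $P$ be the joint law of $\zeta$ and the sampler's outputs. Let $Q$ be the joint law of $\zeta$ and $n$ draws from $\nu_\zeta$. Then $\mathrm{TV}(P,Q)\le\varepsilon$.

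Under $P$, condition on the references, the outputs, and all signs except $\zeta_j$. The outputs carry no information beyond the references, and references in cell $j$ can only favor $\zeta_j=+1$. The odds of $\zeta_j=+1$ are therefore at least

$$e^{-O(\gamma N/K)}\ge e^{-\lambda\gamma}.$$

Under $Q$, condition on the outputs and the other signs. If some output lies in core $j$, these odds are at most

$$\Bigl(\frac{1-2\gamma}{1+2\gamma}\Bigr)^\lambda e^{O(\gamma n/K)}\le e^{-3\lambda\gamma}.$$

Under $Q$, the number of distinct cores hit is at most $n$ and has mean $\Omega(n)$. So there is an integer $r\ge1$, with $r=\Omega(n)$, such that the event $E$ of hitting at least $r$ cores has $Q(E)\ge c_1$.

On $E$, let $S$ count the plus signs among the first $r$ cores hit. Reveal these signs one at a time, given the outputs. Under $P$, the count $S$ stochastically dominates $\mathrm{Bin}(r,\sigma(-\lambda\gamma))$. Under $Q$, it is dominated by $\mathrm{Bin}(r,\sigma(-3\lambda\gamma))$.

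Let $t$ be the threshold from (F4), and let $a_1>a_2$ be the two binomial tail probabilities. Then

$$\varepsilon\ge P(E,S\ge t)-Q(E,S\ge t)\ge a_1(Q(E)-\varepsilon)-a_2Q(E).$$

Hence $2\varepsilon\ge(a_1-a_2)Q(E)\ge c_1\min(1,\gamma\sqrt n)$. ∎

**Proof of Theorem 3.** Take $d=1$ and $K=2\lfloor D/4\rfloor$. Let $b_1,\dots,b_K$ be the indicators of equal intervals partitioning $[0,1/2)$, and let $b_0$ be the indicator of $[1/2,1]$. The features $\sqrt{2K}\,b_j$ and $\sqrt2\,b_0$ satisfy (i). They realize every Bayes logit in the family, and these logits are bounded by $\log3$.

*Part (a).* Lemma 9(a) with $\gamma=1/(4\sqrt n)$ gives $N\ge c_1n$. For large $K$, Lemma 9(b), applied to the first output with $\gamma=1/4$, gives $N\ge c_1K$. For bounded $K$, the first bound already implies the second.

*Preparation for (b) and (c).* Restrict to signs with $\zeta_{2j}=-\zeta_{2j-1}$, so that all targets have the same normalizer. Take $\gamma=c_1\sqrt{K/N}$, which is at most $1/4$ by part (a) if $c_1$ is small.

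Flipping one pair changes the law of the references by divergence $O(N\gamma^2/K)$, hence by at most $1/2$ in total variation. By Assouad's argument [21], any estimator of $\zeta$ errs on at least a quarter of the pairs on average. For some $\zeta$, it therefore errs on at least an eighth of them with probability at least $1/8$. Two targets that differ on an eighth of the pairs are at distance at least $c_1\gamma$.

*Part (b).* View the fitted density $\hat\nu$ and the targets as distributions on the $K+1$ intervals. Estimate $\zeta$ by the target nearest to $\hat\nu$. For some $\zeta$,

$$\Pr\bigl(\mathrm{TV}(\hat\nu,\nu_\zeta)\ge c_1\gamma\bigr)\ge1/8. \tag{11}$$

Suppose $n$ exceeds a large multiple of $\sqrt K/\gamma^2$. The test in (F5) then rejects the generated batch with probability at least $0.99/8$, and a true batch with probability at most $0.01$. This contradicts $\varepsilon\le\varepsilon_0$. Hence $N\ge c_1n\sqrt K$.

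Next consider the bounded function $\mathbf 1\{y=y'\}-\nu_\zeta(y)-\nu_\zeta(y')$ of two intervals. Its mean under the first two outputs exceeds its mean under $\nu_\zeta^{\otimes2}$ by $\mathbb E\|\hat\nu-\nu_\zeta\|_2^2$. By (11), this is at least $c_1\gamma^2/K$. Hence $\varepsilon\ge c_1/N$.

*Part (c).* Estimate $\zeta$ by the $n$-fold target nearest to the conditional output law. By the preparation, (F4) and the triangle inequality, the expected conditional distance is at least $c_1\min(1,\gamma\sqrt n)$ for some $\zeta$. Hence $N\ge c_1nK/\varepsilon^2$. ∎

### A.5 Extension to Smooth Conditions

**Proof of Corollary 4.** Constants may now depend on $s$ and $d$.

*Upper bound.* Partition $[0,1]^d$ into cubes of side $\delta$. On each cube, take a Lebesgue-orthonormal basis of the polynomials of degree below $s$, scaled by $2^{-1/2}$. These features satisfy (i) with $A=0$, $B=4$ and $k,D=O(\delta^{-d})$.

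The risk (3) separates over cubes. Rescale one cube to unit size. There the risk is a convex function of boundedly many coefficients. At the Taylor polynomial of the Bayes logit, its gradient is $O(\delta^s)$, and its Hessian is bounded below on a unit ball around that point.

For small $\delta$, the minimizer therefore exists and is uniformly within $O(\delta^s)$ of the Bayes logit. This verifies (ii) and gives $|\log(\nu^\star/p_{\mathrm{target}})|=O(\delta^s)$. The Hellinger distance between these densities is $O(\delta^s)$, so their $n$-fold products are within $O(\sqrt n\,\delta^s)$ in total variation. Choose $\delta^s$ to be a small multiple of $\varepsilon/\sqrt n$, and apply Theorem 2 with accuracy $\varepsilon/2$.

*Lower bound.* Use the family of Appendix A.4 with smooth bumps, taking $b_1,\dots,b_K$ of width of order $K^{-1/d}$. Its Bayes logits lie in the unit Hölder ball whenever $\gamma\le c_1K^{-s/d}$.

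Lemma 9(a), with $K=1$ and $\gamma=c_1/\sqrt n$, gives $N\ge c_1n$. Now take $K$ to be a sufficiently small multiple of $(\sqrt n/\varepsilon)^{d/s}$, and take $\gamma=c_1K^{-s/d}$. The conclusion of Lemma 9(b) then fails, so either $N>c_1K$ or $n>c_1K$. In both cases $N=\Omega(K)$, which completes the proof. ∎
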